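# Skew-Invariance Under Replication of Whole Examples: Characterisation and Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prati and Johari characterise the skew-invariant calibration measures under a convention that rescales the counts of one class and freezes all other classes. Replication of whole multilabel examples lies outside their theorem, and so do exemplar-indexed measures. This paper removes both restrictions. We characterise the invariant measures for every label space and recover their theorem as one special case. With $m\ge3$ unrestricted labels, a continuous invariant measure takes a single value on all data sets that omit some label combination, whatever the predictions. We then determine how nearly invariant a measure can be on a test set of $n$ examples whose population prevalences lie within $\gamma$ of $\frac12$. The optimal skew-sensitivity is exponentially small in $n$ when $\gamma$ is below a critical width $\gamma_m$, and has exact order $m/(m+\log n)$ otherwise. The critical width is the margin of the hypercube: $\gamma_2=\frac12$, $\gamma_3=\frac16$ and $\gamma_m=m^{-(1/2+o(1))m}$.

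**Keywords:** classifier evaluation, skew-invariance, Brier score, multilabel learning, contingency tables, minimax rates

## 1. Introduction

The class proportions of a test set often reflect how it was collected. A performance measure is called *skew-invariant* if it does not change when the positive or the negative examples of a class are replicated. In binary problems, recall, specificity and AUC have this property. So do the class-conditional squared errors $\alpha_j$ and $\beta_j$, which are the Brier scores of the positives and of the negatives of class $j$.

Prati and Johari (2026) make this property the common thread of their matrix framework for discrimination, calibration and ranking. Their characterisation theorem says that a calibration measure is skew-invariant exactly when it depends only on the within-class score distributions. For a Brier-type measure, the condition is dependence on $\{\alpha_j,\beta_j\}_j$ alone. The theorem uses a *per-class convention*, in which the summaries of the other classes are held fixed. As the authors point out, a replicated example carries all its labels with it, so actual replication is a different operation. They also leave exemplar-indexed measures untreated.

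This paper develops the theory for actual replication. We establish the following results.

- **A characterisation for every label space (Theorem 7).** It covers multiclass, multilabel and partially annotated data. Apart from whether it equals $0$ or $1$, a class-conditional error can enter an invariant Brier-type measure exactly when its conditioning event determines the whole label vector. The theorem of Prati and Johari is the case in which each example is annotated for one label.

- **A threshold at three labels (Theorem 11).** We describe all invariant measures on $\{0,1\}^m$ that are continuous in the example weights. For $m\le2$, balancing the data makes any continuous measure invariant. For $m\ge3$, a continuous invariant measure is constant on the data sets that omit a label combination. These include all data sets with fewer than $2^m$ examples.

- **The optimal degree of approximate invariance (Theorem 15).** Here no continuity is assumed. The number of test examples needed to reduce skew-sensitivity to $\varepsilon$ is $O(\log(1/\varepsilon))$ if the prevalences lie in a window narrower than a critical one, and $\exp(\Theta(m/\varepsilon))$ otherwise. We identify the critical window exactly and give a measure that attains each bound.

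Section 2 fixes the setting and Section 3 discusses earlier work. Sections 4, 5 and 6 present the three results in turn. Section 7 relates them to the three evaluation paradigms, and Section 8 lists open questions. The longer proofs are in the appendices.

## 2. Background: Label Spaces and Skew Transformations

### 2.1 Data Sets and Measures

**Definition 1 (Label space and data set).** A *configuration* is a vector $y\in\{0,1,*\}^m$, where $*$ marks a label that is not annotated. A *label space* $\mathcal Y$ is a set of configurations. A *row* is a pair $(y,s)$ with $y\in\mathcal Y$ and scores $s\in[0,1]^m$. A *data set* $D$ assigns nonnegative weights to finitely many rows, in such a way that every *count*
$$n_j^c=\text{total weight of the rows with }y_j=c\qquad(1\le j\le m,\ c\in\{0,1\})$$
is positive. A *measure* is a real function of the data set.

Let $n_y$ be the total weight of configuration $y$, and put $S(D)=\{y:n_y>0\}$. Let $K_y$ be the distribution of the score vector given $y$. We write $D=\sum_y n_yK_y$. Let $F_j^c$ be the distribution of $s_j$ given $y_j=c$, and put
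$$\pi_j=\frac{n_j^1}{n_j^0+n_j^1},\qquad e_j^c=\int(c-t)^2\,dF_j^c(t),\qquad \alpha_j=e_j^1,\qquad\beta_j=e_j^0 .$$
A measure is *class-indexed* if it is a function of $\{n_j^c,F_j^c\}_{j,c}$. It is *Brier-type* if it is a function of $\{\pi_j,\alpha_j,\beta_j\}_j$.

### 2.2 Skew Transformations

**Definition 2 (Skew-invariance).** A *skew transformation* chooses a label $j$ and factors $\lambda,\mu>0$. It multiplies the weight of every row with $y_j=1$ by $\lambda$, and of every row with $y_j=0$ by $\mu$. A measure is *skew-invariant* if no skew transformation changes it.

Let $x(y)\in\{0,1\}^{2m}$ have entries $\mathbf 1[y_j=c]$. The vector of counts is then $\sum_y n_yx(y)$. The data sets reachable from $D$ by successive skew transformations are
$$D_\theta=\sum_y e^{\theta\cdot x(y)}n_yK_y,\qquad\theta\in\mathbb R^{2m}.\tag{1}$$

Let $\mathcal Y_{\rm sep}$ consist of the $2m$ configurations with exactly one annotated label. On this label space the per-class summaries can be chosen freely, and a skew transformation alters only the two counts of one class. This is the per-class convention of Prati and Johari (2026).

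**Example 3 (Running example).** We borrow their four-example data set,
$$\mathbf Y=\begin{pmatrix}1&1&0\\1&0&1\\0&1&0\\0&1&0\end{pmatrix},\qquad \hat{\mathbf P}=\begin{pmatrix}.7&.6&.1\\.6&.1&.4\\.8&.2&.7\\.4&.3&.2\end{pmatrix}.$$
Doubling the positives of the first label duplicates rows 1 and 2. This moves $\alpha_2$ from $43/100$ to $29/80$, and $\beta_3$ from $9/50$ to $11/80$.

## 3. Related Work

Three lines of research bear on our results.

### 3.1 Skew-Sensitivity of Evaluation Measures

The closest work is Prati and Johari (2026), whose examples and experiments already show that replicating rows couples the classes. The pair $(\alpha_j,\beta_j)$ is the stratified Brier score of Wallace and Dahabreh (2012). Mullick et al. (2020) and Opitz (2024) examine which multiclass confusion-matrix measures are invariant to class proportions, and how normalisation restores invariance. In that setting the classes are disjoint and can be rescaled separately. Deng (2026) obtains a replication-invariant AUC by discarding multiplicities, which is discontinuous in the weights. Theorem 11 shows that, from three labels on, any invariant measure that is informative on sparse data must be discontinuous.

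### 3.2 Rescaling of Contingency Tables

That odds ratios are the complete invariants of marginal rescaling is classical (Edwards, 1963). Theorem 7(a) is this fact with scores attached, and Lemma 6(a) is due to Birch (1963). Standardisation to uniform margins is developed by Geenens (2020). Fontana et al. (2025) determine the zero patterns of binary tables that permit it, and also record the closed form for two labels that we use in (2). They study whether one particular standardisation exists, whereas Theorems 11 and 15 concern all measures. Taking limits along one-parameter rescalings, as in Lemma 10, is a standard device of toric geometry (Kapranov et al., 1991).

### 3.3 Margins and Smooth Selection

The critical width in Section 6 is, up to the choice of norm, the *margin* of the hypercube studied in array scaling (Franks and Reichenbach, 2021). Its asymptotics are due to Alon and Vũ (1997), building on Håstad (1994). Our lower bound reduces a measure to a rule that selects a configuration smoothly while avoiding rare ones. Epasto et al. (2020) prove trade-offs of this kind for soft-max functions, and that viewpoint guided our argument. The fast rate uses the classical device of conditioning on a sufficient statistic to remove nuisance parameters.

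## 4. Exact Invariance: Arbitrary Label Spaces

### 4.1 Pure and Mixed Strata

**Definition 4 (Interaction vector).** For $S=S(D)$, let $V_S\subseteq\mathbb R^S$ be the space of vectors $(\theta\cdot x(y))_{y\in S}$. The *interaction vector* $\iota(D)$ is the orthogonal projection of $(\log n_y)_{y\in S}$ onto $V_S^\perp$.

**Definition 5 (Feasible configurations and strata).** Let $\Phi(D)$ be the set of configurations that occur in some data set over $\mathcal Y$ with the same counts as $D$. The *stratum* $(j,c)$ is $\{y\in\Phi(D):y_j=c\}$. It is *pure* if it has one element and *mixed* otherwise.

**Lemma 6 (Reachable counts).**

(a) If $S(D)=S(D')$, then some $D_\theta$ has the counts of $D'$.

(b) The set $\Phi(D)$ depends only on $S(D)$. Some weight vector with support exactly $\Phi(D)$ has the counts of $D$.

*Proof.* Let $n$ and $n'$ be the weight vectors of data sets $D$ and $D'$ with the same support $S$.

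(a) The function $v\mapsto\sum_{y\in S}(n_ye^{v_y}-n'_yv_y)$ tends to infinity with $\|v\|$, so it has a minimum on $V_S$. Write the minimiser as $v_y=\theta\cdot x(y)$. Differentiating in $\theta$ gives $\sum_y n_ye^{\theta\cdot x(y)}x(y)=\sum_y n'_yx(y)$.

(b) Let $y\in\Phi(D)$, witnessed by weights $\tilde n$. For small $\eta>0$, the vector $n'+\eta(\tilde n-n)$ is nonnegative, is positive at $y$, and has the counts of $D'$. Hence $\Phi(D)\subseteq\Phi(D')$, and equality follows by symmetry. Averaging the witnesses over $y\in\Phi(D)$ gives the second claim. ∎

### 4.2 The Characterisation

**Theorem 7 (Skew-invariant measures on any label space).** Let $\mathcal Y$ be any label space.

(a) A measure is skew-invariant if and only if it is a function of $S(D)$, $(K_y)_{y\in S(D)}$ and $\iota(D)$.

(b) A class-indexed measure is skew-invariant if and only if it is a function of $\Phi(D)$, the distributions $F_j^c$ of the pure strata, and the supports of the distributions $F_j^c$ of the mixed strata.

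(c) A Brier-type measure is skew-invariant if and only if it is a function of $\Phi(D)$, the errors $e_j^c$ of the pure strata, and the indicators $\mathbf 1[e_j^c=0]$ and $\mathbf 1[e_j^c=1]$ of the mixed strata.

*Proof.* (a) By (1), $D'$ is reachable from $D$ exactly when the two have the same $S$ and the same $K_y$, and their log-weights differ by an element of $V_S$.

(b) The listed quantities are invariant. For $\Phi$ this is Lemma 6(b). Each $F_j^c$ is a mixture of marginals of the $K_y$. A skew transformation changes only the mixture weights and keeps them positive, so the support is preserved. For a pure stratum the mixture has a single component.

Conversely, let $M$ be class-indexed and invariant, and fix $\Phi=\Phi(D)$. Take any family $F=(F_j^c)$ of finitely supported distributions on $[0,1]$, and any positive weights $n$ on $\Phi$. Form the data set with
$$K_y=\bigotimes_{j=1}^m F_j^{y_j},\qquad F_j^*:=\delta_0 .$$
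Its within-class distributions are $F$, whatever $n$ is. By Lemma 6(a), the value of $M$ on it does not depend on $n$. Call this value $g_\Phi(F)$. By Lemma 6(b), $M$ equals $g_\Phi(F)$ on every data set with feasible set $\Phi$ and distributions $F$. The same lemma shows that every data set with support $\Phi$ has feasible set $\Phi$.

Now let $(j,c)$ be mixed. Then there are $j'\ne j$ and $c'\in\{0,1\}$ such that some, but not all, configurations in the stratum have $y_{j'}=c'$. Let $F$ and $F'$ differ only at $(j,c)$, where their entries $G$ and $G'$ have the same support. For small $\eta>0$,
$$G_0=G-\eta(G'-G),\qquad G_1=G'+\eta(G'-G)$$
are probability distributions. For each $y$ in the stratum, replace the $j$th factor of $K_y$ by $G_1$ if $y_{j'}=c'$, and by $G_0$ otherwise.

The distribution at $(j,c)$ becomes $(1-t)G_0+tG_1$, where $t$ is the share of the stratum's weight with $y_{j'}=c'$. The other distributions are unchanged for any weights. Rescaling the rows with $y_{j'}=c'$ moves $t$ through all of $(0,1)$. The values $t=\eta/(1+2\eta)$ and $t=(1+\eta)/(1+2\eta)$ give $G$ and $G'$. Invariance therefore forces $g_\Phi(F)=g_\Phi(F')$. Treating the mixed strata one at a time proves (b).

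(c) The two indicators are determined by the support of $F_j^c$, so sufficiency follows from (b). For necessity, use the product construction to replace every $F_j^c$ by the distribution on $\{0,1\}$ with mass $e_j^c$ at $1-c$, keeping the counts. This does not change a Brier-type measure. The new distribution is determined by $e_j^c$, and its support by the two indicators. Now apply (b). ∎

**Corollary 8 (Three label spaces).**

(a) On $\mathcal Y_{\rm sep}$, a class-indexed measure is invariant exactly when it is a function of $\{F_j^c\}_{j,c}$. A Brier-type measure is invariant exactly when it is a function of $\{\alpha_j,\beta_j\}_j$.

(b) On the one-hot label space with $m\ge3$, an invariant Brier-type measure is a function of $\{\alpha_j\}_j$ alone wherever all $\beta_j\in(0,1)$. Every function of $\{\alpha_j\}_j$ is invariant.

(c) On $\{0,1\}^m$ with $m\ge2$, an invariant Brier-type measure is constant wherever all $\alpha_j,\beta_j\in(0,1)$.

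*Proof.* In each case $\Phi(D)=\mathcal Y$. In (a) and (b), positivity of the counts forces every configuration to occur. In (c), independent labels with prevalences $\pi_j$ reproduce the counts. All strata are pure in (a), exactly the positive ones in (b), and none in (c). ∎

Part (a) is the characterisation theorem of Prati and Johari (2026).

**Example 9 (Running example: which errors survive).** If $\mathcal Y=\{110,101,010\}$, the pure strata of Example 3 are $(1,0)$, $(2,0)$ and $(3,1)$. The invariant errors are thus $\beta_1$, $\beta_2$ and $\alpha_3$. If $\mathcal Y=\{0,1\}^3$, none of the six errors is an invariant measure.

## 5. Continuous Invariance: A Threshold at Three Labels

From now on $\mathcal Y=\{0,1\}^m$, so the functions $\theta\cdot x(y)$ are exactly the affine functions of $y$. Corollary 8(c) leaves open whether a measure that uses whole rows can do better than a Brier-type one.

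Call a measure *continuous* if, on every finite set of rows, it depends continuously on the weights. Individual weights may vanish, provided the counts stay positive. No continuity in the scores is required, so thresholded and rank-based measures qualify. A data set is *complete* if all $2^m$ configurations occur in it.

**Lemma 10 (Constancy on incomplete data).** For $m\ge3$, a continuous skew-invariant measure $M$ takes a single value on all incomplete data sets.

*Proof.* Fix a configuration $v$. The Hamming distance $d(y)$ from $v$ is affine in $y$. Hence multiplying the weights by $t^{d(y)-1}$ or by $t^{2-d(y)}$, with $t>0$, preserves $M$. Let $L_r=\{y:d(y)=r\}$. Because $m\ge3$, every label takes both values on $L_1$ and also on $L_2$.

Let $A$ and $B$ be any data sets with $S(A)=L_1$ and $S(B)=L_2$. Then
$$M(A+tB)=M(A+B)=M(tA+B).$$
Letting $t\to0$ gives $M(A)=M(B)$. Since $A$ and $B$ are arbitrary, $M$ has one value $M_v$ on all data sets with support $L_1$.

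Let $D$ omit $v$, and let $\eta>0$. Multiply the weights of $D+\eta A$ by $t^{d(y)-1}$ and let $t\to0$. The limit has support $L_1$, so $M(D+\eta A)=M_v$. Letting $\eta\to0$ gives $M(D)=M_v$.

Finally, the cube has at least four pairs of opposite vertices. Given $v$ and $v'$, some pair avoids both. A data set supported on that pair shows that $M_v=M_{v'}$. ∎

For $m\le2$, write $\bar y=\mathbf 1-y$ and define the balanced version of $D$ by
$$\operatorname{bal}(D)=\frac{\sum_y\sqrt{n_yn_{\bar y}}\;K_y}{\sum_y\sqrt{n_yn_{\bar y}}}.\tag{2}$$

**Theorem 11 (Continuous skew-invariant measures).**

(a) For $m\le2$, a measure $M$ is continuous and skew-invariant if and only if $M=M'\circ\operatorname{bal}$ for a continuous measure $M'$.

(b) For $m\ge3$, a measure $M$ is continuous and skew-invariant if and only if, for some constant $M_0$,
$$M(D)=\begin{cases}M_0+h\big((K_y)_y,\iota(D)\big)&\text{if }D\text{ is complete},\\ M_0&\text{otherwise}.\end{cases}$$
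Here, on every finite set of rows, $h$ is continuous and tends to $0$ as $\|\iota\|\to\infty$, uniformly in $(K_y)_y$.

*Proof sketch.* Part (a) holds because every function that is odd under $y\mapsto\bar y$ is affine when $m\le2$. Part (b) combines Lemma 10 with a compactness argument. Appendix A gives the full proof.

Thus no continuous invariant measure distinguishes the scores of Example 3 from perfect scores, or from entirely wrong ones. The same holds on the Yeast benchmark used by Prati and Johari (2026), which has $2417$ examples and $2^{14}$ configurations.

## 6. Approximate Invariance: Optimal Rates on Finite Test Sets

Lemma 10 could be evaded by a discontinuous measure, or by one that is only nearly invariant. This section allows both, and asks how much the expected reported value must move when prevalences change.

### 6.1 Skew-Sensitivity

Fix a per-example loss $\ell(y,s)\in[0,1]$ that attains both $0$ and $1$ for every $y$. The per-example Brier score and Hamming loss are instances. A *population* $P$ is a data set of total weight one. Put
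$$\ell_y=\mathbb E_P[\ell\mid Y=y],\qquad \operatorname{osc}(P)=\max_{y\in S(P)}\ell_y-\min_{y\in S(P)}\ell_y .$$
For $0<\gamma<\frac12$, let $\mathcal P_\gamma$ be the set of populations with $|\pi_j-\frac12|\le\gamma$ for all $j$.

A test set consists of $n$ independent rows drawn from $P$. In this section a measure is any function $M$ of these rows with values in $[0,1]$. Let $N_j^+$ be the number of sampled positives of label $j$. If the positives of label $j$ in $P$ are reweighted by $\lambda$, differentiating the likelihood gives
$$\frac{d\,\mathbb E M}{d\log\lambda}\Big|_{\lambda=1}=\operatorname{Cov}_P(M,N_j^+).\tag{3}$$

Skew transformations can concentrate $P$ on any one of its configurations. The mean loss is therefore unaffected by skew exactly when all the $\ell_y$ are equal. In that case a measure should report their common value.

**Definition 12 (Faithfulness and skew-sensitivity).** A measure $M$ is *faithful* if $\mathbb E_PM=t$ whenever $P\in\mathcal P_\gamma$ has $\ell_y=t$ for all $y\in S(P)$. Its *skew-sensitivity* is the least $\varepsilon$ such that
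$$|\operatorname{Cov}_P(M,N_j^+)|\le\varepsilon\operatorname{osc}(P)\qquad\text{for all }j\text{ and all }P\in\mathcal P_\gamma .$$
The infimum of the skew-sensitivity over faithful measures is denoted $\varepsilon^*(n,m,\gamma)$.

The exemplar mean of the losses is faithful. Its covariance (3) equals $\operatorname{Cov}_P(\ell_Y,Y_j)$, so $\varepsilon^*\le\frac14$.

### 6.2 The Critical Width

**Definition 13 (Critical width).** Let $o=(\frac12,\dots,\frac12)$. The *critical width* $\gamma_m$ is the least maximum-norm distance from $o$ to $\operatorname{conv}S$, over the nonempty sets $S\subseteq\{0,1\}^m$ with $o\notin\operatorname{conv}S$.

**Lemma 14 (Values of the critical width).** The sequence $\gamma_m$ is non-increasing, with $\gamma_1=\gamma_2=\frac12$, $\gamma_3=\frac16$ and $\gamma_m=m^{-(1/2+o(1))m}$.

*Proof.* Replacing $S$ by $S\times\{0,1\}$ preserves the distance, which gives monotonicity. For $m\le2$, a set with no pair of opposite vertices has a constant coordinate, so its distance is $\frac12$.

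For $m=3$, separation places $S$ inside $\{y:a\cdot(y-o)>0\}$. By perturbation and symmetry, we may assume $a_1\ge a_2\ge a_3\ge0$ and $a_1\ne a_2+a_3$. The containing set is then $\{y_1=1\}$ or $\{y_1+y_2+y_3\ge2\}$. Their hulls lie at distance $\frac12$ and $\frac16$ from $o$.

For the asymptotics we use a result of Alon and Vũ (1997), in the form recorded by Franks and Reichenbach (2021, Section 1). The least positive Euclidean distance from the origin to the convex hull of a subset of $\{\pm1\}^m$ is $m^{-(1/2+o(1))m}$. That distance lies between $2\gamma_m$ and $2\sqrt m\,\gamma_m$. ∎

### 6.3 The Dichotomy

**Theorem 15 (Optimal skew-sensitivity).** Fix $0<\gamma<\frac12$, and let $b$ be the least integer with $\gamma_b\le\gamma$.

(a) If $m<b$, that is, if $\gamma<\gamma_m$, then $\varepsilon^*(n,m,\gamma)\le Ce^{-\kappa n}$. The constants $C,\kappa>0$ depend only on $m$ and $\gamma$.

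(b) If $m\ge b$, then for every $n\ge1$,
$$\frac{\gamma_b}{16b-8}\cdot\frac{m}{m+\log n}\;\le\;\varepsilon^*(n,m,\gamma)\;\le\;\frac{5m}{m+\log n}.$$
For $\gamma\ge\frac16$ one has $b=3$, and the constant on the left is $1/240$.

The upper bound in (b) is attained by the exemplar mean when $n<4^m$. For larger $n$ it is attained by
$$M^{\rm harm}=\frac{\sum_y (H_{N_y})^m\,\bar\ell_y}{\sum_y (H_{N_y})^m},\qquad H_N=\sum_{i=1}^N\frac1i .\tag{4}$$
Here $N_y$ is the number of sampled rows with configuration $y$, and $\bar\ell_y$ is their mean loss. The sums run over the observed configurations.

*Proof sketch.* Below the critical width, a group of rows of fixed size has a positive chance of being exactly balanced in every label. Conditioning on that event removes the effect of skew. At or above the critical width, each block of $b$ labels can carry a hidden bit whose odds change without limit while the prevalences stay in the window. Linearising a faithful measure at zero loss gives a distribution on these bits. It must avoid patterns of probability much below $1/n$, and it must vary slowly with skew. The two requirements together give the lower bound. A leave-one-out calculation gives the upper bound. Appendix B gives the full proof.

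**Corollary 16 (Size of the test set).** Fix $\gamma$. For $m<b$, skew-sensitivity $\varepsilon$ is achievable with $O(\log(1/\varepsilon))$ examples. For $m\ge b$ and $\varepsilon$ small in terms of $\gamma$ alone, the least sufficient number of examples is $\exp(\Theta(m/\varepsilon))$, with constants depending only on $\gamma$.

*Proof.* Solve the bounds of Theorem 15 for $n$. ∎

The logarithmic decay in $n$ remains if we drop faithfulness and the normalisation by $\operatorname{osc}(P)$.

**Proposition 17 (The rate without faithfulness).** Let $m\ge b$. Suppose that $M=0$ when all sampled losses are $0$, and $M=1$ when all are $1$. Then
$$\sup_{P\in\mathcal P_\gamma}\max_j|\operatorname{Cov}_P(M,N_j^+)|\ge\frac{\gamma_b}{2\log(4n)} .$$
For some such measure, the left side is at most $1/(2H_n)$.

The proof is in Appendix B.

## 7. Cross-Framework Synthesis

Table 1 collects the results for unrestricted, fully annotated labels.

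| | $m=1$ | $m=2$ | $m\ge3$ |
|---|---|---|---|
| Invariant Brier-type measures, errors in $(0,1)$ | functions of $(\alpha,\beta)$ | constants | constants |
| Continuous invariant measures | $M'\circ\operatorname{bal}$ | $M'\circ\operatorname{bal}$ | constant on incomplete data |
| $\varepsilon^*$ for $\frac16\le\gamma<\frac12$ | exponentially small | exponentially small | $\Theta\big(m/(m+\log n)\big)$ |

*Table 1. Skew-invariance on $\{0,1\}^m$ under replication of whole examples.*

The results apply to all three evaluation paradigms. Macro-recall, macro-specificity and macro-AUC are class-indexed, so Theorem 7(b) governs them. Per-class nDCG and exemplar averages of per-row quantities are continuous. By Lemma 10, for $m\ge3$ no continuous modification of them can be both invariant and informative on incomplete data.

Theorem 15 covers Hamming loss for discrimination and the Brier score for calibration. For $\gamma\ge\frac16$ it also covers the per-example ranking loss. The assumption that $\ell$ attains $0$ and $1$ is used only in the lower bound. When $b=3$, every configuration used there has both a relevant and an irrelevant label, so ranking loss attains both values.

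## 8. Conclusion

We have extended the characterisation of skew-invariant measures from the per-class convention to every label space. Under replication of whole examples, unrestricted multilabel data admit no informative invariant Brier-type measure. Other continuous measures restore invariance for two labels, but not on incomplete data with three or more. Once prevalences may deviate from $\frac12$ by the critical width, the best possible skew-sensitivity has order $m/(m+\log n)$.

Three questions remain open. First, Theorem 15(b) does not determine the leading constant or its dependence on $\gamma$. Second, Theorems 11 and 15 concern the full cube, and their analogues for constrained label spaces, such as hierarchies, are not known to us. Third, we have studied only the expected value of (4), and not its variance or its empirical behaviour.

## Appendix A. Proofs for Section 5

### Proof of Theorem 11

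(a) For $m\le2$, the support of any data set contains a pair of opposite vertices, so the denominator $Z$ in (2) is positive. The result of (2) has all prevalences equal to $\frac12$. A skew transformation multiplies every product $n_yn_{\bar y}$ by the same factor, so $\operatorname{bal}$ is invariant.

A row of weight $\omega$ and configuration $y$ receives the new weight
$$\frac{\omega}{Z}\sqrt{\frac{n_{\bar y}}{n_y}}\le\frac{\sqrt{n_yn_{\bar y}}}{Z}.$$
This tends to $0$ with $n_y$, so $\operatorname{bal}$ is continuous. Hence $M'\circ\operatorname{bal}$ is continuous and invariant.

Conversely, let $M$ be continuous and invariant, and let $D$ be complete. Balancing adds $\frac12(\log n_{\bar y}-\log n_y)-\log Z$ to $\log n_y$. The first term is odd under $y\mapsto\bar y$, so its expansion in products of the variables $2y_j-1$ has only terms of odd degree. For $m\le2$ it is therefore affine, and $M(D)=M(\operatorname{bal}(D))$. Every data set is a limit of complete ones on a fixed finite set of rows. Thus $M=M\circ\operatorname{bal}$ everywhere.

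(b) Let $M$ be continuous and invariant. Lemma 10 supplies $M_0$. By Theorem 7(a), the representation holds with the continuous function
$$h(K,\iota)=M\Big(\sum_ye^{\iota_y}K_y\Big)-M_0 .$$
Suppose that $|h|\ge\eta>0$ along a sequence of complete data sets on a fixed finite set of rows, with $\|\iota\|\to\infty$. By Lemma 6(a), we may transform each so that all its counts equal $1$. The weights are then bounded, and a subsequence converges to a data set. The limit is incomplete, since otherwise $\iota$ would converge. Continuity gives $h\to0$ along the subsequence, a contradiction.

Conversely, let $M$ have the stated form. It is invariant, and it is continuous at complete data sets. It remains to show that $\|\iota\|\to\infty$ whenever complete data sets converge to an incomplete one.

If $\iota$ is bounded along a subsequence, then $\log n_y=a_0+a\cdot y+O(1)$ along it. Pairing configurations that differ only in label $j$ gives $\log(n_j^1/n_j^0)=a_j+O(1)$. The counts have positive limits, so $a$ is bounded. All ratios $n_y/n_{y'}$ are then bounded, and the limit is complete. This is a contradiction. ∎

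## Appendix B. Proofs for Section 6

### Proof of Theorem 15(a)

Call a tuple of configurations *balanced* if its mean is $o$. If $o\in\operatorname{conv}S$, then $o$ is a rational convex combination of $S$, so $S$ supports a balanced tuple. There are finitely many sets $S$. Taking a common multiple of the lengths gives one length $L=L(m)$ that works for all of them.

For $P\in\mathcal P_\gamma$, the prevalence vector lies in $\operatorname{conv}S(P)$, at distance less than $\gamma_m$ from $o$. Hence $o\in\operatorname{conv}S(P)$, and $L$ independent configurations are balanced with positive probability. This probability is continuous on the compact set of label distributions allowed in $\mathcal P_\gamma$. It is therefore at least some $q>0$.

Let $\Lambda(P)$ be the expected mean loss of $L$ rows, given that they are balanced. It is a convex combination of the $\ell_y$. A skew transformation multiplies the probabilities of all balanced tuples by the same factor, so it preserves $\Lambda$.

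Form $\lfloor n/L\rfloor$ disjoint groups of $L$ rows. Let $M$ be the mean loss of the first balanced group. On the event $E$ that there is none, let $M$ be the mean loss of all rows. Writing $Y_i$ for the configuration of row $i$ and $f=\frac1n\sum_i\ell_{Y_i}$, we have
$$\mathbb E_PM=\Lambda+\mathbb E_P[(f-\Lambda)\mathbf 1_E].$$
Thus $M$ is faithful. Neither $\Lambda$ nor the $\ell_y$ change under skew, so the derivative (3) satisfies
$$|\operatorname{Cov}_P(M,N_j^+)|=\big|\mathbb E_P[(f-\Lambda)\mathbf 1_E\,(N_j^+-n\pi_j)]\big|\le n(1-q)^{\lfloor n/L\rfloor}\operatorname{osc}(P).$$
This proves (a). ∎

### Proof of the Lower Bound in Theorem 15(b)

*Step 1: a block carrying a hidden bit.* Choose $S\subseteq\{0,1\}^b$ attaining $\gamma_b$, and a point $\pi^*\in\operatorname{conv}S$ with $\|\pi^*-o\|_\infty=\gamma_b$. Separate $\operatorname{conv}S$ from the open cube of half-width $\gamma_b$ about $o$. This gives $w\ne0$ with $w\cdot(y-o)\ge\gamma_b\|w\|_1$ on $\operatorname{conv}S$, and equality holds at $\pi^*$. Scale $w$ so that $\|w\|_1=1/(2\gamma_b)$.

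Let $\rho_1$ be a distribution on $S$ with mean $\pi^*$, and let $\rho_0$ be its image under $y\mapsto\mathbf 1-y$. Then $w\cdot(y-o)$ equals $\frac12$ on the support of $\rho_1$ and $-\frac12$ on the support of $\rho_0$. For $b=3$ we take $w=(1,1,1)$, with $\rho_1$ and $\rho_0$ uniform on the vectors having two ones and one one, respectively.

*Step 2: a family of populations.* Put $k=\lfloor m/b\rfloor$. For $u\in\mathbb R^k$, let $p_u$ be the law of independent bits $z_1,\dots,z_k$ with log-odds $u_1,\dots,u_k$. Given $z$, draw the $a$th block of $b$ labels from $\rho_{z_a}$, independently over $a$. Any remaining labels are independent fair bits. The configuration determines $z$.

For each $y$, fix score vectors $s^0(y)$ and $s^1(y)$ with losses $0$ and $1$. Given numbers $\xi_z\in[0,1]$ indexed by $z\in\{0,1\}^k$, use $s^1(y)$ with probability $\xi_z$, and $s^0(y)$ otherwise. Call the resulting population $P_{u,\xi}$.

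The prevalences of each block lie on the segment from $\pi^*$ to $\mathbf 1-\pi^*$, so $P_{u,\xi}\in\mathcal P_\gamma$ for every $u$. Up to normalisation, increasing $u_a$ by $\delta$ multiplies the weights by $\exp(\delta\,w\cdot y^{(a)})$, where $y^{(a)}$ is the $a$th block. This is a composition of skew transformations.

*Step 3: linearisation.* Let $M$ be faithful with finite skew-sensitivity $\varepsilon$. The function $\varphi(u,\xi)=\mathbb E_{P_{u,\xi}}M$ is a polynomial in $\xi$. Define
$$W_u(z)=\frac{\partial\varphi}{\partial\xi_z}(u,0).$$
Faithfulness gives $\varphi(u,t\mathbf 1)=t$. Together with $\varphi\ge0$, this shows that $W_u$ is a probability distribution on $\{0,1\}^k$. For $T\subseteq\{0,1\}^k$,
$$W_u(T)=\lim_{t\downarrow0}\varphi(u,t\mathbf 1_T)/t .$$

Since $\varphi(u,0)=0$, the measure vanishes on every sample from this family whose losses are all $0$. Under $P_{u,t\mathbf 1_T}$, the probability that some loss is nonzero is at most $nt\,p_u(T)$. As $M\le1$, it follows that
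$$W_u(T)\le n\,p_u(T).\tag{5}$$

Moreover, $\operatorname{osc}(P_{u,t\mathbf 1_T})\le t$. By (3) and Step 2, $|\partial\varphi(u,t\mathbf 1_T)/\partial u_a|\le\varepsilon t\|w\|_1$. Integrate in $u_a$, divide by $t$, and let $t\to0$. If $u$ and $u'$ differ only in coordinate $a$, this gives
$$|W_u(T)-W_{u'}(T)|\le\frac{\varepsilon\,|u_a-u'_a|}{2\gamma_b}.\tag{6}$$

*Step 4: comparing the two constraints.* Let $\tau=4(k+\log n)/k$. For $\sigma\in\{0,1\}^k$, write $W^\sigma$ and $p^\sigma$ for $W_u$ and $p_u$ at $u=\tau(2\sigma-\mathbf 1)$. Let $r$ be the average of $W^\sigma(z_a\ne\sigma_a)$ over all $\sigma$ and $a$.

Let $d(z,\sigma)$ denote Hamming distance. Jensen's inequality and (5) give
$$\exp\big(\tau\,\mathbb E_{W^\sigma}d(z,\sigma)\big)\le n\,\mathbb E_{p^\sigma}e^{\tau d(z,\sigma)}=n\Big(\frac{2e^\tau}{1+e^\tau}\Big)^k\le n2^k .$$
Hence $r\le(\log n+k\log2)/(k\tau)\le\frac14$.

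If $\sigma'$ is $\sigma$ with bit $a$ reversed, then (6) gives
$$W^\sigma(z_a\ne\sigma_a)+W^{\sigma'}(z_a\ne\sigma'_a)=1+W^\sigma(z_a\ne\sigma_a)-W^{\sigma'}(z_a\ne\sigma_a)\ge1-\frac{\varepsilon\tau}{\gamma_b}.$$
Averaging yields $2r\ge1-\varepsilon\tau/\gamma_b$. Combining the two bounds on $r$, and using $k\ge m/(2b-1)$, we obtain
$$\varepsilon\ge\frac{\gamma_b}{2\tau}=\frac{\gamma_b}{8}\cdot\frac{k}{k+\log n}\ge\frac{\gamma_b}{16b-8}\cdot\frac{m}{m+\log n}.\qquad∎$$

### Proof of the Upper Bound in Theorem 15(b)

Let $n\ge4^m$, and write $a(N)=(H_N)^m$, with $a(0)=0$. Given the sampled configurations, the measure (4) has expectation
$$f=\frac{\sum_ya(N_y)\,\ell_y}{A},\qquad A=\sum_ya(N_y).$$
It is therefore faithful, and its covariance with $N_j^+$ equals that of $f$.

Let $f^{(i)}$ be $f$ computed without row $i$. It is independent of $Y_i$, so
$$\operatorname{Cov}_P(f,N_j^+)=\sum_{i=1}^n\mathbb E_P\big[(f-f^{(i)})(Y_{ij}-\pi_j)\big].$$
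If $Y_i=y$, then
$$f-f^{(i)}=\frac{a(N_y)-a(N_y-1)}{A}\,\big(\ell_y-f^{(i)}\big).$$
The last factor is at most $\operatorname{osc}(P)$ in absolute value. The mean value theorem gives $N\big(a(N)-a(N-1)\big)\le m(H_N)^{m-1}$. Applying Hölder's inequality to a sum of at most $2^m$ terms,
$$\sum_i|f-f^{(i)}|\le\frac{m\sum_y(H_{N_y})^{m-1}}{A}\operatorname{osc}(P)\le\frac{2m}{A^{1/m}}\operatorname{osc}(P).$$
Some $N_y$ is at least $n/2^m\ge\sqrt n$, so $A^{1/m}\ge\frac12\log n$. The skew-sensitivity of (4) is thus at most $4m/\log n$.

For $n<4^m$, the exemplar mean has skew-sensitivity at most $\frac14$, which is below $4m/\log n$. In all cases, reading $4m/\log1$ as $+\infty$,
$$\varepsilon^*\le\min\Big\{\frac{m/4}{m},\frac{4m}{\log n}\Big\}\le\frac{m/4+4m}{m+\log n}\le\frac{5m}{m+\log n}.\qquad∎$$

### Proof of Proposition 17

Use the populations $P_{u,\xi}$ above, with $\xi_z=z_1$ and $u=(u_1,0,\dots,0)$. Put $\tau=\log(4n)$. At $u_1=-\tau$, all losses are $0$ with probability at least $\frac34$, so $\mathbb EM\le\frac14$. Likewise $\mathbb EM\ge\frac34$ at $u_1=\tau$. Somewhere in between, the derivative in $u_1$ is at least $1/(4\tau)$. By (3), this derivative is at most $\|w\|_1\max_j|\operatorname{Cov}(M,N_j^+)|$. The lower bound follows from $\|w\|_1=1/(2\gamma_b)$.

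For the upper bound, let $R$ count the sampled losses that exceed $\frac12$. Take $M=\psi(R)$, where
$$\psi(r)=\frac1{2H_n}\sum_{i=1}^r\frac{n+1}{i(n+1-i)} .$$
Then $\psi(0)=0$ and $\psi(n)=1$. The count $R$ is binomial with parameter $p=P(\ell>\frac12)$, and
$$\Big|\frac{dp}{d\log\lambda}\Big|=\big|\operatorname{Cov}_P(\mathbf 1[\ell>\tfrac12],Y_j)\big|\le p(1-p).$$
Differentiating the binomial expectation gives
$$p(1-p)\,\frac{d}{dp}\mathbb E\psi(R)=\frac1{2H_n}\sum_{r=1}^n\binom{n+1}{r}p^r(1-p)^{n+1-r}\le\frac1{2H_n}.$$
The chain rule and (3) complete the proof. ∎
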